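# The Sharp Gain Margin of Observer-Based Network Flows with Scalarized Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observer-based flows with the scalarization compressor, each node transmits a single scalar: the projection of its estimation error on a persistently exciting vector. These flows are known to converge when the coupling gain is small enough. We determine how small it has to be. For vectors in $\mathbb R^d$ with excitation levels $\alpha_1<\alpha_2$ on windows of length $T$, we give an explicit formula for the worst-case gain margin, with relative error $O(\min\{\alpha_2,1/\ln d\})$ at any fixed ratio $\alpha_1/\alpha_2$. The margin does not depend on the number of nodes. It does depend on the dimension, and is asymptotic to $4\pi^2\alpha_1/(T\alpha_2^2\ln^2 d)$ as $d\to\infty$. For periodic excitation this last law holds uniformly in the strength of the compressor, so the margin is enlarged by *weakening* the compressor. This yields a consensus rate proportional to the square root of the relative spectral gap. The same margins govern the observer-based primal-dual flow.

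## 1. Introduction

Networks of sensors, vehicles and processors often solve a common estimation or optimization problem through messages between neighbors. Most methods for doing so contain a consensus loop. When the decision variable has many coordinates, the messages in this loop have to be compressed.

One way to compress is to spread the information over time. The scalarization compressor of [2] projects a vector on a direction $\psi(t)$ known to all nodes, and recovers the missing directions through persistent excitation (PE). Ren et al. [1] made it a leading example of their spatio-temporal compressors and studied two ways of using it. Direct compression applies it to the state; see also [4, Section 6.2], and [5] for random directions. Observer-based compression applies it to the error of a shared estimate, an idea related to the compressed gossip of [3].

The two methods differ in their dependence on the coupling gain $\alpha$. The directly scalarized consensus flow converges for every gain. For the observer-based flow, [1, Theorem 2] requires $\alpha\lambda_n\le c/\sqrt n$. Here $\lambda_n$ is the largest Laplacian eigenvalue, $n$ is the number of nodes, and $c$ comes from a converse Lyapunov theorem. Ren et al. remark that the compressor could be designed to allow a larger gain. We are not aware of a necessary condition on the gain, or of a result showing which designs enlarge it.

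The closest sharp result concerns the first-order system $\dot x=-\psi\psi^Tx$. It is always stable under PE [6], and Chitour, Mason and Prandi [7] found the order of its worst decay rate in fixed dimension. The observer loop is of second order, and PE alone does not stabilize it. Related limitations for persistently excited control systems appear in [8].

Our contributions are as follows.

- We determine the worst-case gain margin over all vectors with given PE constants. The formula has the right order in every dimension $d\ge3$, and the right leading constant when $d$ is large or the compressor is weak.
- We determine the worst-case margin over periodic vectors, again with its leading constant. For uniformly rotating vectors we compute the margin exactly.
- We show that every periodic PE vector, suitably weakened, gives a rate proportional to $\sqrt{\lambda_2/\lambda_n}$. For a fixed compressor, the rate guaranteed in [1] is of order $\lambda_2/(\lambda_n\sqrt n)$.

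The proofs use two classical ideas. One is the multiplier argument behind the circle criterion [11]. The other is the Gohberg–Krein bound on triangular truncation [9], whose logarithm also appears in the analysis of Kaczmarz iterations [10].

Section 2 formulates the problem. Sections 3 and 4 treat consensus and primal-dual flows, Section 5 gives a discrete implementation, and Section 6 concludes. The proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean, $L^2(0,1)$ or operator norm, according to its argument. Inner products are conjugate-linear in the first argument. UGES means uniformly globally exponentially stable.

## 2. Problem Formulation

### 2.1 Consensus with Observer-based Scalarization

Consider a connected, undirected, weighted graph with Laplacian $\mathbf L$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The compression vector $\psi:\mathbb R_+\to\mathbb R^d$ is bounded, piecewise continuous, and satisfies
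$$\alpha_1 I\preceq\int_t^{t+T}\psi(s)\psi(s)^T\,ds\preceq\alpha_2 I\qquad\text{for all }t\ge0,\tag{1}$$
where $0<\alpha_1\le\alpha_2$. All copies of a node's observer coincide, so the observer-based consensus flow of [1] reads
$$\dot{\mathbf x}_i=-\alpha\sum_j\mathbf L_{ij}\hat{\mathbf x}_j,\qquad \dot{\hat{\mathbf x}}_i=\psi\psi^T(\mathbf x_i-\hat{\mathbf x}_i).\tag{2}$$

The average $\mathbf x^*$ of the states is conserved, and the average of the observers does not affect the states. In an eigenbasis of $\mathbf L$, the remaining *disagreement dynamics* split into the systems
$$\dot x=-az,\qquad \dot z=\psi\psi^T(x-z),\tag{3}$$
with $a=\alpha\lambda_2,\dots,\alpha\lambda_n$. Equivalently, $\ddot x+\psi\psi^T(\dot x+ax)=0$.

### 2.2 Gain Margins

**Definition 1.** The *gain margin* $a^*(\psi)$ is the supremum of those $\bar a\ge0$ for which (3) is UGES for every $a\in(0,\bar a)$. We write $a^*_{\rm PE}$ for its infimum over all $\psi$ satisfying (1), and $a^*_{\rm per}$ for its infimum over those for which $\psi\psi^T$ is also $T$-periodic. □

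Thus $\alpha\lambda_n<a^*(\psi)$ guarantees exponential consensus on every connected graph. Two-node graphs show that no larger threshold guarantees UGES disagreement dynamics.

**Problem of Interest.**

- Q1) What gain margin does the PE condition (1) guarantee?
- Q2) How can the compressor be chosen to enlarge the margin, and what convergence rate results?

## 3. Gain Margins of Consensus Flows

### 3.1 General Excitation

Define
$$h=\frac{\alpha_2(2+\ln d)}{2\pi},\qquad \varepsilon=\frac{\alpha_2}{1+h}\le\min\Big\{\alpha_2,\frac{2\pi}{2+\ln d}\Big\},$$
and let $\Gamma>0$ be given by
$$\Gamma^2=\min_{0<\rho\le\alpha_1}\left\{\frac{h^2}{\rho}+\frac{\big(\sqrt{\alpha_2-\rho}-\sqrt{\alpha_1-\rho}\big)^2}{\alpha_1\alpha_2}\right\}.\tag{4}$$
The first term decreases in $\rho$ and the second is nondecreasing. Hence
$$\frac{h^2+(1-\sqrt{\alpha_1/\alpha_2})^2}{\alpha_1}\le\Gamma^2\le\frac{h^2+1}{\alpha_1}.\tag{5}$$

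**Theorem 1.** For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that for all $d\ge3$, $T>0$ and $0<\alpha_1\le(1-\delta)\alpha_2$,
$$\frac{1}{1+C\varepsilon}\cdot\frac1{T\Gamma^2}\ \le\ a^*_{\rm PE}\ \le\ (1+C\varepsilon)\,\frac1{T\Gamma^2}.$$
The lower bound also holds for $d=1,2$. □

By (5), $a^*_{\rm PE}$ has order $\alpha_1/\big(T(1+\alpha_2\ln d)^2\big)$ throughout this range.

**Remark 1.** The two terms of (4) correspond to two causes of instability. If $\alpha_2\to0$ with $d$ and $\alpha_1/\alpha_2$ fixed, then
$$a^*_{\rm PE}\sim\frac{\alpha_1\alpha_2}{T(\sqrt{\alpha_2}-\sqrt{\alpha_1})^2}.$$
The cause is parametric resonance with a slowly rotating anisotropy, as in an asymmetric rotating shaft. If instead $d\to\infty$ with $\alpha_1,\alpha_2$ fixed, then
$$a^*_{\rm PE}\sim\frac{4\pi^2\alpha_1}{T\alpha_2^2\ln^2d}.$$
Here the cause is a phase lag accumulated over many harmonics of $\psi$. The extremal vectors in Appendix B combine both effects. □

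### 3.2 Periodic Excitation

We begin with a family whose margin can be computed exactly.

**Proposition 1.** Let $d\ge2$ and $\psi(t)=e^{\Omega t}b$, where $\Omega$ is real and skew-symmetric with simple eigenvalues $i\omega_j$, $\omega_1<\dots<\omega_d$. Suppose that the squared norms $w_j$ of the components of $b$ in the eigenspaces are all positive. Let $\nu_l\in(\omega_l,\omega_{l+1})$ be the zeros of $g(\nu)=\sum_jw_j/(\nu-\omega_j)$. Then
$$a^*(\psi)=\min_{1\le l<d}\Big(\sum_j\frac{w_j}{(\nu_l-\omega_j)^2}\Big)^{-1}\le\frac{\|\dot\psi(0)\|^2}{(d-1)\|\psi(0)\|^4}.$$
Equality holds if the $w_j$ are equal and the $\omega_j$ are proportional to the zeros of the Hermite polynomial of degree $d$. □

**Example 1.** For $\psi(t)=\sqrt k\,(\cos\omega t,\sin\omega t)^T$, the margin is exactly $\omega^2/k$. Doubling the strength of the compressor halves the admissible gain. □

The same inverse proportionality holds for the worst case over all periodic vectors.

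**Theorem 2.** For all $d\ge3$, $T>0$ and $0<\alpha_1\le\alpha_2$,
$$\frac{4\pi^2\alpha_1}{T\alpha_2^2(\ln d+21)^2}\ \le\ a^*_{\rm per}\ \le\ \frac{4\pi^2\alpha_1}{T\alpha_2^2\ln^2(d-1)}.$$
The lower bound also holds for $d=1,2$. □

**Remark 2.** If $\alpha_1=\alpha_2$, differentiating (1) shows that $\psi\psi^T$ is $T$-periodic almost everywhere. So Theorem 2 also answers Q1 at this endpoint. Its upper bound comes from a vector of consecutive Fourier modes. By contrast, cycling through the coordinate axes decouples (3) into scalar systems, and the bound for $d=1$ applies. Two vectors with identical PE constants can therefore have margins differing by a factor of order $\ln^2d$. □

Replace $\psi$ by $\sqrt k\psi$. By Theorem 2, the margin of a periodic vector tends to infinity as $k\to0$. This can be converted into speed.

**Theorem 3.** Let (1) hold with $\psi\psi^T$ $T$-periodic, and put $H=h+2\alpha_2$. Run (2) with $\sqrt k\psi$ in place of $\psi$, where
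$$k=\frac1{48H}\sqrt{\frac{\lambda_2}{\lambda_n}},\qquad \alpha=\frac{k\alpha_1}{T\lambda_2}.$$
Then $\|\mathbf x_i(t)-\mathbf x^*\|=O(e^{-\gamma t})$ with
$$\gamma=\frac{\alpha_1}{9600\,HT}\sqrt{\frac{\lambda_2}{\lambda_n}}.\qquad\square$$

**Remark 3.** The square root is familiar from second-order diffusion schemes [12]. Here the observer already present in (2) supplies the momentum. The tuning takes $\alpha\lambda_n$ of order $\sqrt{\lambda_n/\lambda_2}$. PE alone does not allow this: when $\alpha_1\le(1-\delta)\alpha_2$, Theorem 1 bounds the guaranteed margin by $C\alpha_1/(Th)$ for every $k$. □

## 4. Gain Margins of Primal-Dual Flows

Let the functions $f_i:\mathbb R^d\to\mathbb R$ have Lipschitz gradients and a strongly convex sum. The observer-based primal-dual flow of [1] is
$$\begin{aligned}\dot{\mathbf x}_i&=-\alpha\sum_j\mathbf L_{ij}\hat{\mathbf x}_j-\beta\mathbf v_i-\eta\nabla f_i(\mathbf x_i),\\ \dot{\mathbf v}_i&=\beta\sum_j\mathbf L_{ij}\hat{\mathbf x}_j,\qquad \dot{\hat{\mathbf x}}_i=\psi\psi^T(\mathbf x_i-\hat{\mathbf x}_i),\end{aligned}\tag{6}$$
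on the invariant subspace $\sum_i\mathbf v_i=0$.

**Theorem 4.** Fix the graph, $\psi$ and $\alpha$. The following are equivalent.

a) System (3) is UGES for $a=\alpha\lambda_2,\dots,\alpha\lambda_n$.

b) For all such functions $f_i$, the optimal equilibrium of (6) is UGES whenever $\beta,\eta>0$ are sufficiently small. □

Theorems 1 and 2 therefore also give the sharp worst-case thresholds on $\alpha\lambda_n$ for (6) with small $\beta$ and $\eta$.

## 5. Discrete Implementation

None of our bounds involves $\sup_t\|\psi(t)\|$, so the excitation can be concentrated at sampling instants. Let $u_t$, $t\in\mathbb N$, be unit vectors with period $T\in\mathbb N$ and $\alpha_1I\preceq\sum_{t<T}u_tu_t^T\preceq\alpha_2I$. Consider
$$\begin{aligned}\hat{\mathbf x}_i(t+1)&=\hat{\mathbf x}_i(t)+(1-e^{-k})\,u_tu_t^T\big(\mathbf x_i(t)-\hat{\mathbf x}_i(t)\big),\\ \mathbf x_i(t+1)&=\mathbf x_i(t)-\alpha\sum_j\mathbf L_{ij}\hat{\mathbf x}_j(t+1).\end{aligned}\tag{7}$$
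Each node sends one scalar per round. Unlike the Euler scheme of [1], this iteration uses the refreshed observers in the state update.

**Corollary 1.** With $k,\alpha,\gamma$ as in Theorem 3, iteration (7) satisfies $\|\mathbf x_i(t)-\mathbf x^*\|=O(e^{-\gamma t})$. □

## 6. Conclusion

The restriction on the gain in observer-based scalarization reflects a real instability. We have located its worst-case threshold for general and for periodic excitation, including the leading constants. The threshold is independent of the network size and decays like $\ln^{-2}d$. Under periodic excitation, a weak compressor combined with a large coupling gain accelerates consensus.

The constant in Theorem 1 is not uniform as $\alpha_1/\alpha_2\to1$. The transition between Theorems 1 and 2 for nearly periodic vectors remains open.

## Appendix A. Two Lemmas

Rescaling time replaces $(T,a)$ by $(1,aT)$ and preserves $\alpha_1,\alpha_2$. We take $T=1$ in Appendices A–E.

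Translate a given window to $[0,1]$. Define $\Psi:\mathbb C^d\to L^2(0,1)$ by $\Psi c=\psi^Tc$. Then $\Psi^*y=\int_0^1\psi y$, and $W=\Psi^*\Psi$ has its spectrum in $[\alpha_1,\alpha_2]$. Let $K$ be the skew-adjoint operator on $L^2(0,1)$ with kernel $\frac12\operatorname{sgn}(t-t')\,\psi(t)^T\psi(t')$.

The first lemma is a case of the bound in [9]. We include a proof.

**Lemma 1.** $\|K\|\le h$.

*Proof.* Let $\|y\|=1$ and $\theta(t)=\int_0^t|y|^2$. Under the measure $|y|^2dt$, the function $\theta$ is uniformly distributed on $[0,1]$. Hence the functions $y_j=ye^{-i\pi(2j-1)\theta}$, $j\in\mathbb Z$, are orthonormal. Also, for almost every pair with $y(t)y(t')\ne0$,
$$\tfrac12\operatorname{sgn}(t-t')=\sum_{j\in\mathbb Z}\frac{e^{i\pi(2j-1)(\theta(t)-\theta(t'))}}{i\pi(2j-1)},$$
with uniformly bounded symmetric partial sums. Therefore
$$\langle y,Ky\rangle=\sum_{j\in\mathbb Z}\frac{\|\Psi^*y_j\|^2}{i\pi(2j-1)}.$$
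Each numerator is at most $\alpha_2$. By Bessel's inequality, their sum is at most $\operatorname{tr}W\le d\alpha_2$. The terms with $j\ge1$ and those with $j\le0$ have opposite signs, so
$$|\langle y,Ky\rangle|\le\frac{\alpha_2}\pi\sum_{j=1}^d\frac1{2j-1}\le\frac{\alpha_2}{\pi}\Big(1+\frac{\ln d}2\Big)=h.$$
The norm of a skew-adjoint operator equals its numerical radius. ∎

**Lemma 2.** Let $\alpha_1<\alpha_2$. There is $\tau\in\big(1/\alpha_2,(\alpha_1\alpha_2)^{-1/2}\big]$, depending only on $\alpha_1,\alpha_2,h$, with the following properties.

a) If $e$ and $y$ are real and $(I+K)y=\Psi e$, then $\|e-\tau\Psi^*y\|\le\Gamma\|y\|$.

b) With $w_0=1/\tau$,
$$\Gamma=\frac{\sqrt{(\alpha_2-w_0)(w_0-\alpha_1)}+hw_0}{\sqrt{\alpha_1\alpha_2w_0}}.\tag{8}$$

*Proof.* The function minimized in (4) tends to $+\infty$ at $0$, and its derivative tends to $+\infty$ at $\alpha_1$. So it has an interior minimizer $\rho$. Put
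$$p=\sqrt{\alpha_1-\rho},\quad q=\sqrt{\alpha_2-\rho},\quad S=\rho+pq,\quad \tau=\frac S{\alpha_1\alpha_2},\quad \sigma=\frac{\tau S}\rho.$$
We have $S>\alpha_1$ and $\alpha_1\alpha_2=S^2+\rho(q-p)^2$. This gives the stated range of $\tau$, and also $\Gamma^2=(1+h^2)/\rho-\sigma$.

*Proof of a).* For real scalars $e,m$ and $w\in[\alpha_1,\alpha_2]$, we claim that
$$(e-\tau m)^2\le\frac{we^2}\rho+\sigma\Big(\frac{m^2}w-2em\Big).$$
The right side minus the left side is a quadratic form in $(e,m)$. Its diagonal entries are $(w-\rho)/\rho>0$ and $\tau^2(\alpha_1\alpha_2/w-\rho)/\rho>0$, and its off-diagonal entry is $-\tau pq/\rho$. Its determinant is nonnegative because $w+\alpha_1\alpha_2/w\le\alpha_1+\alpha_2$. This proves the claim.

Now let $m=\Psi^*y$ and sum the claim over an eigenbasis of $W$:
$$\|e-\tau m\|^2\le e^TWe/\rho+\sigma\big(m^TW^{-1}m-2e^Tm\big).$$
Skewness of $K$ and Lemma 1 give $e^Tm=\|y\|^2$ and $e^TWe\le(1+h^2)\|y\|^2$. Since $\Psi W^{-1}\Psi^*$ is an orthogonal projection, $m^TW^{-1}m\le\|y\|^2$. Part a) follows.

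*Proof of b).* Stationarity in (4) gives
$$h=\frac{\rho(q-p)}{\sqrt{pq\,\alpha_1\alpha_2}},\qquad\text{hence}\qquad\Gamma^2=\frac{(q-p)^2S}{pq\,\alpha_1\alpha_2}.$$
Moreover, $\alpha_2-w_0=\alpha_2p(q-p)/S$ and $w_0-\alpha_1=\alpha_1q(q-p)/S$. The numerator in (8) therefore equals $(q-p)\sqrt{\alpha_1\alpha_2/(pq)}$, and the denominator equals $\alpha_1\alpha_2/\sqrt S$. ∎

## Appendix B. Proof of Theorem 1

Here $C$ and the constants in $O(\cdot)$ depend only on $\delta$. We have $\varepsilon\le\pi$, and (5) gives
$$C^{-1}(1+h)\le\Gamma\sqrt{\alpha_1}\le1+h.\tag{9}$$

### B.1 Lower bound

Let $g=a\Gamma^2<1$ and $\xi=\sqrt{a\alpha_2}$. By (9), $\xi\le C\varepsilon\sqrt g\le C$.

Consider a solution of (3) on a window, translated to $[0,1]$. A bar denotes the mean of the two endpoint values, and $\Delta$ denotes the increment over the window. Set
$$y=\psi^T(x-z),\qquad m=\Delta z=\Psi^*y,\qquad e=\bar x-\bar z,\qquad D^2=\|y\|^2+a\|\bar z\|^2.$$

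Every absolutely continuous $f$ satisfies $f(t)-\bar f=\frac12\int_0^1\operatorname{sgn}(t-s)\dot f(s)\,ds$. Applying this to $z$ gives
$$\sqrt a\,\|z(t)-\bar z\|\le\tfrac12\xi\|y\|,\qquad \sqrt a\,\|z(t)\|\le CD,\tag{10}$$
and
$$(I+K)y=\Psi e+r,\qquad r=\psi^T(x-\bar x).$$
Applying it to $x$, and using Minkowski's inequality, gives
$$\|r\|\le\tfrac12\sqrt{\alpha_2}\int_0^1\|\dot x(s)\|\,ds\le C\xi D.$$

Use Lemma 2a) with $y-(I+K)^{-1}r$ in place of $y$. Since $\|(I+K)^{-1}\|\le1$ and $\tau\sqrt{\alpha_2}\le\alpha_1^{-1/2}\le C\Gamma$, we obtain
$$\|e-\tau m\|\le\Gamma\big(\|y\|+C\xi D\big).\tag{11}$$
Also $\tau\|m\|\le C\Gamma\|y\|$. It follows that $\|e\|\le C\Gamma D$, and hence $\sqrt a\|\bar x\|\le CD$.

Let $\theta=(1+g)/2$ and
$$\begin{aligned}V&=\|x\|^2+a\tau\|z\|^2-\theta\big(x^Tz-\tfrac12\|z\|^2\big)\\&=(1-\tfrac\theta2)\|x\|^2+\tfrac\theta2\|x-z\|^2+a\tau\|z\|^2.\end{aligned}$$
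This form is positive definite. Since $\Delta x=-a\int_0^1z$, estimates (10) and (11) give
$$\begin{aligned}\Delta\big(\|x\|^2+a\tau\|z\|^2\big)&=2\bar x^T\Delta x+2a\tau\bar z^Tm\\&\le-2a\bar z^T(\bar z+e-\tau m)+C\xi D^2\\&\le-a\|\bar z\|^2+a\|e-\tau m\|^2+C\xi D^2\\&\le-a\|\bar z\|^2+g\|y\|^2+C\xi D^2.\end{aligned}$$
Along (3), the derivative of $x^Tz-\frac12\|z\|^2$ is $y^2-a\|z\|^2$. By (10), its increment is at least $\|y\|^2-a\|\bar z\|^2-C\xi D^2$. Combining the two estimates,
$$\Delta V\le-\tfrac12\big(1-g-C\varepsilon\sqrt g\big)D^2.$$

The bracket is positive when $g<(1+C\varepsilon)^{-2}$. The bounds on $\bar x$ and $z(t)$ show that $V(0)$ is at most a constant multiple of $D^2$, with a constant independent of the window. So $V$ contracts by a fixed factor over every window. As the coefficients of (3) are bounded, (3) is UGES. Since $\varepsilon\le\pi$, this proves the lower bound after enlarging $C$.

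In particular, $a^*(\psi)>0$ for every PE vector, because $\alpha_1$ can always be halved.

### B.2 Upper bound

Let $\varepsilon_0>0$ be a constant depending on $\delta$, fixed below. If $\varepsilon\ge\varepsilon_0$, then $h\ge\varepsilon_0/\pi$. The example in Appendix D.1, which does not rely on this subsection, gives $a^*_{\rm PE}\le C\alpha_1/h^2\le C\Gamma^{-2}$. This suffices, so assume $\varepsilon<\varepsilon_0$.

*Step 1: parameters.* Let $\varepsilon'=C_1\varepsilon$, where $C_1\ge1$ will be chosen large and then $\varepsilon_0$ small. Put $N=\lfloor d/2\rfloor-1$ and
$$w_1=(1+\varepsilon')\alpha_1,\quad w_2=(1-\varepsilon')\alpha_2,\quad h'=\sum_{j=1}^N\frac{w_2}{2\pi j},\quad \ell=\sum_{j=1}^N\frac{w_2}{(2\pi j)^2}.$$
Then $|h-h'|\le C\varepsilon'(1+h)$ and $\ell\le\alpha_2$.

Let $w$ divide $(w_1,w_2)$ in the same ratio as $w_0$ divides $(\alpha_1,\alpha_2)$, and put $P=\sqrt{(w_2-w)(w-w_1)}/w>0$. The ratios $w/w_0$ and $(w_2-w_1)/(\alpha_2-\alpha_1)$ are both $1+O(\varepsilon')$. Hence (8) and (9) give
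$$(P+h')\sqrt{w/(w_1w_2)}=(1+O(\varepsilon'))\,\Gamma.$$
Define
$$\nu=\frac{\sqrt{w_1w_2}}{h'+(1-\varepsilon)P},\qquad \vartheta=\frac1{1+\ell\nu^2/w},\qquad a=\frac{\vartheta\nu^2}w.$$
Then $1-a\ell=\vartheta$, and
$$a\le\frac{\nu^2}{w}\le\frac{1+C\varepsilon'}{\Gamma^2},\qquad \nu^2\le C\varepsilon^2\frac{\alpha_1}{\alpha_2},\qquad 1-\vartheta\le C\varepsilon^2<\varepsilon.\tag{12}$$
Once $\varepsilon'$ is small, the constants in (12) do not depend on $C_1$.

*Step 2: an unstable excitation of rank two.* Suppose first that $d$ is even. Let $J$ be the planar rotation by $\pi/2$, let $W_0=\operatorname{diag}(w_1,w_2)$, and set
$$\Omega=\operatorname{diag}(-\nu J,\,2\pi J,\,4\pi J,\dots,2\pi NJ),\qquad B=\big[W_0^{1/2},\sqrt{w_2}I_2,\dots,\sqrt{w_2}I_2\big]^T.$$
Replace $\psi\psi^T$ in (3) by $M(t)=e^{\Omega t}BB^Te^{-\Omega t}$. In the frame rotating with $e^{\Omega t}$, the system is autonomous. Its characteristic polynomial is the real monic polynomial
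$$\chi(s)=\det\big((sI+\Omega)^2+BB^T(sI+\Omega+aI)\big).\tag{13}$$
Using $W_0^{1/2}JW_0^{1/2}=\sqrt{w_1w_2}\,J$, we find
$$\begin{aligned}\frac{\chi(0)}{(\det\Omega)^2}&=\det\big(I_2+B^T(\Omega^{-1}+a\Omega^{-2})B\big)\\&=\det\big(\vartheta(I_2-W_0/w)+(1-\varepsilon)PJ\big)=\big((1-\varepsilon)^2-\vartheta^2\big)P^2.\end{aligned}$$
This is negative by (12). So $\chi$ has a positive root.

*Step 3: the PE bounds.* All window integrals of $M$ are orthogonally similar, so it suffices to consider $[0,1]$. For a unit vector $c=(c_0,\dots,c_N)$ with $c_j\in\mathbb R^2$, the number $c^T(\int_0^1M)c$ is the squared $L^2$ norm of
$$W_0^{1/2}e^{\nu Jt}c_0+\sqrt{w_2}\sum_{j=1}^Ne^{-2\pi jJt}c_j.$$
With $\nu$ replaced by $0$, the summands are orthogonal and the norm lies in $[\sqrt{w_1},\sqrt{w_2}]$. By (12), this replacement changes the norm by at most $\nu\sqrt{w_2}\le C\varepsilon\sqrt{w_1}$. For $C_1$ large enough, the spectrum of $\int_0^1M$ therefore lies in the open interval $(\alpha_1,\alpha_2)$.

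If $d$ is odd, append one coordinate, replacing $\Omega$ by $\operatorname{diag}(\Omega,0)$ and $B$ by $\operatorname{diag}(B,\sqrt{w_2})$. This preserves both the instability and the strict PE bounds.

*Step 4: reduction to rank one.* Let $B_l$ be the columns of $B$. For an integer $R$, put
$$b(t)=\sqrt2\sum_lB_l\cos(2\pi lRt),\qquad\psi(t)=e^{\Omega t}b(t).$$
The matrix $bb^T-BB^T$ is bounded uniformly in $R$, and its primitive tends to zero uniformly as $R\to\infty$. Integration by parts shows that the window integrals of $\psi\psi^T$ converge uniformly to those of $M$. So (1) holds for large $R$.

In the rotating frame, (3) has period one. By integration by parts and Gronwall's inequality, its monodromy matrix converges to the time-one map of the autonomous system. For large $R$ it therefore has an eigenvalue outside the unit circle. Hence $a^*_{\rm PE}\le a$, and (12) completes the proof. ∎

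## Appendix C. Proof of Proposition 1

The functions $e^{i\omega_jt}$ are linearly independent on every interval, and all window integrals of $\psi\psi^T$ are orthogonally similar. So $\psi$ is PE, and (3) is UGES for small $a>0$ by Appendix B.1.

By (13) with $B=b$, and the symmetry of the spectrum, the characteristic polynomial in the rotating frame is
$$\prod_j(s-i\omega_j)^2\cdot\Big(1+\sum_j\frac{w_j}{s-i\omega_j}+a\sum_j\frac{w_j}{(s-i\omega_j)^2}\Big).$$
For $a>0$ it does not vanish at any $i\omega_j$. At any other point $s=i\nu$, it vanishes exactly when $g(\nu)=0$ and $1+ag'(\nu)=0$. Roots therefore lie on the imaginary axis precisely at the gains $r_l=-1/g'(\nu_l)$. By continuity of the roots, $a^*(\psi)=\min_lr_l$.

Put $k=\sum w_j=\|\psi(0)\|^2$ and $m_2=\sum w_j\omega_j^2=\|\dot\psi(0)\|^2$. Since $\sum w_j\omega_j=0$,
$$\frac1{g(\nu)}=\frac\nu k-\frac{m_2}{k^2\nu}+O(\nu^{-2})\qquad(\nu\to\infty).$$
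The residues of $1/g$ are the numbers $-r_l$, so $\sum_lr_l=m_2/k^2$. This proves the inequality.

In the Hermite case, rescale so that $g=(k/d)\mathcal H'/\mathcal H$, where $\mathcal H''-2\nu\mathcal H'+2d\,\mathcal H=0$. At every zero of $\mathcal H'$ this gives $g'=-2k$. All the $r_l$ are then equal. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper bound

In Proposition 1 take $\omega_j=\pi(2j-d-1)$, with $w_1=w_d=\alpha_1$ and all other weights equal to $\alpha_2$. These data are symmetric, so they come from a real pair $(\Omega,b)$. The frequencies differ by multiples of $2\pi$. Hence $\psi\psi^T$ has period one, and its window integral has eigenvalues $w_j$.

Let $u=\nu_1-\omega_1$. The equation $g(\nu_1)=0$ gives
$$\frac{\alpha_1}u=\sum_{j\ge2}\frac{w_j}{\omega_j-\nu_1}\ge\frac{\alpha_2}{2\pi}\sum_{j=1}^{d-2}\frac1j\ge\frac{\alpha_2\ln(d-1)}{2\pi}.$$
Proposition 1 gives $a^*(\psi)\le u^2/\alpha_1$, and the upper bound follows.

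### D.2 An equation for Floquet exponents

Let $(x,z)$ be a nonzero Floquet solution with multiplier $e^s$, where $|\operatorname{Im}s|\le\pi$. Put $y=e^{-st}\psi^T(x-z)$ on $[0,1]$.

If $y=0$, then $z$ is constant. A nonzero $z$ would force $e^s=1$ and $x$ periodic, contradicting $\dot x=-az$. So $z=0$ and $x$ is constant, and (1) gives $x=0$. Thus $y\neq0$, and we normalize $\|y\|=1$.

Let $x_j,z_j,c_j$ be the Fourier coefficients of $e^{-st}x$, $e^{-st}z$ and $\psi y$. With $s_j=s+2\pi ij$, system (3) gives $s_jz_j=c_j$ and $s_jx_j=-az_j$. Let $P_j$ be the operator with kernel $e^{2\pi ij(t-t')}\psi(t)^T\psi(t')$, so that $0\preceq P_j\preceq\alpha_2I$. With $e_0=x_0-z_0$, we obtain
$$R(s)y=\Psi e_0,\qquad R(s)=I+\sum_{j\ne0}\Big(\frac1{s_j}+\frac a{s_j^2}\Big)P_j.$$

Put $\zeta=\langle y,R(s)y\rangle=c_0^*e_0$ and $v=\|c_0\|^2$. If $\zeta\ne0$, then $c_0\ne0$, so $s\ne0$ and $e_0=-(s^{-1}+as^{-2})c_0$. Since $\alpha_1\|e_0\|^2\le\|R(s)\|^2$, it follows that
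$$\zeta=-v\Big(\frac1s+\frac a{s^2}\Big),\qquad v\ge\frac{\alpha_1|\zeta|^2}{\|R(s)\|^2}.\tag{14}$$

On the imaginary axis, write $R(i\nu)=I+\tilde K-aQ$. Here $\tilde K=\sum_{j\neq0}P_j/s_j$ is skew-adjoint and $Q=\sum_{j\neq0}P_j/|s_j|^2$. We claim that
$$\|\tilde K\|\le H=h+2\alpha_2,\qquad 0\preceq Q\preceq\tfrac14\alpha_2I.\tag{15}$$
The second bound follows from $|s_j|\ge\pi(2|j|-1)$. For the first, the operator $\sum_{j\ne0}P_j/(2\pi ij)$ has kernel
$$\big(\tfrac12\operatorname{sgn}(t-t')-(t-\tfrac12)+(t'-\tfrac12)\big)\psi(t)^T\psi(t').$$
By Lemma 1 its norm is at most $h+\alpha_2$. It differs from $\tilde K$ by at most
$$\alpha_2\sum_{j\ne0}\frac1{2\pi|j|(2|j|-1)}<\alpha_2.$$

### D.3 Lower bound

Let $0<a<\alpha_1/(H+\alpha_2)^2$ and $q_0=a\alpha_2/4<1$. Suppose that $s=i\nu$ is a Floquet exponent. By (15),
$$\zeta=1-q+i\kappa,\qquad 0\le q\le q_0,\qquad|\kappa|\le H,\qquad\|R(i\nu)\|\le(1+q_0)\sqrt{1+H^2}.$$
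The real and imaginary parts of (14) give $1-q=av/\nu^2$ and $\kappa=v/\nu\neq0$. Therefore
$$a=\frac{(1-q)v}{\kappa^2}\ge\frac{(1-q_0)^3}{(1+q_0)^2}\cdot\frac{\alpha_1(1+\kappa^2)}{\kappa^2(1+H^2)}\ge(1-5q_0)\frac{\alpha_1}{H^2}.$$
This says $a(H^2+\frac54\alpha_1\alpha_2)\ge\alpha_1$, contrary to the choice of $a$.

So no multiplier lies on the unit circle for $a$ in this range. The multipliers are inside the circle for small $a$ by Appendix B.1, and they depend continuously on $a$. Hence $a^*(\psi)\ge\alpha_1/(h+3\alpha_2)^2$. The stated bound follows from $2+6\pi<21$. ∎

## Appendix E. Proof of Theorem 3

Let $\alpha_1,\alpha_2,H$ now denote the constants of $\sqrt k\psi$. Every disagreement mode satisfies
$$2\alpha_2\le H\le\tfrac1{48},\qquad \alpha_1\le a\le\frac{\alpha_1}{(48H)^2}.$$
By Appendix D.3, each Floquet exponent has the form $s=-\mu+i\nu$ with $\mu>0$ and $|\nu|\le\pi$. It suffices to prove $\mu\ge\alpha_1/192$, since the claimed rate is $\alpha_1/200$ in the present units. We may assume $\mu\le\alpha_1/2$.

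Termwise comparison gives $\|R(s)-R(i\nu)\|\le\mu\alpha_2(1+a)/4\le H$. With (15), this yields $\|R(s)-I\|\le\frac12$ and $|\operatorname{Im}\zeta|\le2H$. In particular $\frac12\le|\zeta|\le2$, and (14) gives $v\ge\alpha_1/16$.

By (14), $|\zeta||s|^2=v|s+a|$, where $a/2\le|s+a|\le|s|+a$. Hence
$$\frac{av}{|s|^2}\le4,\qquad |s|\le2v+\sqrt{2av}.$$
Taking real parts in $\zeta s+v+av/s=0$ gives
$$v=\mu\operatorname{Re}\zeta+\nu\operatorname{Im}\zeta+\frac{av\mu}{|s|^2}\le6\mu+4Hv+2H\sqrt{2av}.$$
The last two terms are each at most $v/4$, because $H\le1/48$ and $128aH^2\le\alpha_1/18\le v$. Thus $\mu\ge v/12\ge\alpha_1/192$. ∎

## Appendix F. Proof of Theorem 4

Shift the optimal equilibrium to the origin, and let $F(\mathbf x)$ be the stacked gradient minus its equilibrium value. The subscripts $\parallel$ and $\perp$ denote the projections on the consensus subspace and on its orthogonal complement. Following [1], put $\mathbf p=\mathbf x_\perp+(\alpha/\beta)\mathbf v$ and $\sigma=\beta^2/\alpha$. Then
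$$\dot{\mathbf p}=\sigma(\mathbf x_\perp-\mathbf p)-\eta F_\perp,\qquad \dot{\mathbf x}_\perp=-\alpha(\mathbf L\otimes I)\hat{\mathbf x}_\perp+\dot{\mathbf p},\qquad \dot{\mathbf x}_\parallel=-\eta F_\parallel.$$

Assume a). Let $U(\mathbf x_\perp,\hat{\mathbf x}_\perp,t)$ be the square root of a quadratic Lyapunov function for the disagreement dynamics of (2). Strong convexity and Lipschitz continuity give constants $c,C>0$, independent of $\sigma$ and $\eta$, such that almost everywhere
$$\begin{aligned}\dot U&\le-cU+C\sigma(U+\|\mathbf p\|)+C\eta(U+\|\mathbf x_\parallel\|),\\ \tfrac d{dt}\|\mathbf p\|&\le-\sigma\|\mathbf p\|+C\sigma U+C\eta(U+\|\mathbf x_\parallel\|),\\ \tfrac d{dt}\|\mathbf x_\parallel\|&\le-c\eta\|\mathbf x_\parallel\|+C\eta U.\end{aligned}$$
For small $\sigma$ and $\eta$, the function
$$U+2C\|\mathbf p\|+2c^{-1}C(1+2C)\|\mathbf x_\parallel\|$$
therefore decays exponentially. The remaining state $\hat{\mathbf x}_\parallel$ is driven by $\mathbf x_\parallel$ through the system $\dot z=-\psi\psi^Tz$, which is UGES under (1) by [6]. This proves b).

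Assume b). Take $f_i(x)=\frac12\|x\|^2$ and $\eta=\sigma$, with $\beta$ small. Then $\dot{\mathbf p}=-\sigma\mathbf p$. On the invariant subspace $\mathbf p=0$, the pair $(\mathbf x_\perp,\hat{\mathbf x}_\perp)$ obeys exactly the disagreement dynamics of (2). This proves a). ∎

## Appendix G. Proof of Corollary 1

For $0<\ell<1$, let $\psi=u_t/\sqrt\ell$ on each interval $[t,t+\ell)$, $t\in\mathbb N$, and let $\psi=0$ elsewhere. This vector is $T$-periodic and satisfies (1). By Appendix E, every disagreement mode of the flow with $\sqrt k\psi$ has a monodromy matrix of spectral radius at most $e^{-k\alpha_1/192}$.

As $\ell\to0$, the transition over a pulse converges to the map that fixes $x$ and sends $z$ to $z+(1-e^{-k})u_tu_t^T(x-z)$. Between pulses, $z$ is constant and $\dot x=-az$. The monodromy matrices therefore converge to those of (7), and the bound on the spectral radius passes to the limit. Since $\gamma T=k\alpha_1/200$, the corollary follows. ∎
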